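# No Algorithm Is Optimal at Both Levels: The Inner–Outer Trade-Off in Strongly Convex and Nonconvex Zero-Sum Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel algorithms evaluate gradients in an outer and an inner variable, often at very different costs. We determine, up to universal constants, which pairs of outer and inner budgets suffice for smooth zero-sum bilevel (minimax) problems with a strongly convex inner level. Let $\kappa_x,\kappa_y,\kappa_{xy}$ be the outer, inner and coupling condition numbers. Budgets of order $PT$ and $QT$ suffice if and only if

$$P\gtrsim\sqrt{\kappa_x}+\kappa_{xy},\qquad Q\gtrsim\sqrt{\kappa_y}+\kappa_{xy},\qquad PQ\gtrsim\kappa_{xy}\sqrt{\kappa_x\kappa_y}.$$

Here $T=\log(1/\epsilon)$ for a strongly convex outer level, and $T=\mu_x\Delta/\epsilon^2$ for a nonconvex, $\mu_x$-weakly convex outer level with initial gap $\Delta$. In general, therefore, no algorithm minimizes both counts. The result also gives the optimal total complexity of nonconvex–strongly-concave optimization with separate smoothness and weak convexity constants. The upper bounds are attained by a deterministic method. The lower bounds hold for all randomized algorithms, including those that use Hessian- and Jacobian-vector products.

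## 1 Introduction

A bilevel problem has the form

$$\min_x\ \Phi(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_y g(x,y). \tag{1}$$

The two levels rarely cost the same. In meta-learning, for example, $x$ may be a deep network and $y$ its last layer. Ji's thesis [1] accordingly reports separate counts for the different derivatives. It also asks how far nested-loop methods can be improved, and it proposes to study lower bounds for minimax problems with separate smoothness constants $L_x,L_{xy},L_y$.

We take up these questions for the zero-sum case $g=-f$, in which $\Phi(x)=\max_y f(x,y)$. For strongly convex problems with bilinear coupling, one algorithm attains the best count for every oracle at once [8]. For general coupling, the best *total* count in the strongly convex case was settled recently [3, 4]. Two questions remain.

1. *Which pairs of outer and inner counts are achievable? In particular, can the inner loop be amortized without paying more at the outer level?*
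2. *What is the answer when the outer level is nonconvex?*

**Table 1.** Known and new results. Here $\kappa=\sqrt{\kappa_x\kappa_y}$ and $\Lambda=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}$.

| Outer level | Reference | Count | Complexity |
|---|---|---|---|
| Strongly convex | [2] | total | $\Omega(\Lambda T)$ |
| Strongly convex | [3, 4] | total | $\widetilde\Theta((\Lambda+\sqrt{\kappa\kappa_{xy}})T)$ |
| Nonconvex, $\mu_x=L_x=L_{xy}=L_y$ | [5, 6, 7] | total | $\widetilde\Theta(\sqrt{\kappa_y}\,T)$ |
| Nonconvex | **Corollary 2** | total | $\Theta((\Lambda+\sqrt{\kappa\kappa_{xy}})T)$ |
| Both | **Theorems 1 and 2** | outer and inner | the region (2) |

**Main Contributions.** We characterize the achievable budgets for both geometries. The two regions coincide, and their boundary contains a hyperbola. For example, let $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$. Either count can be reduced to order $\sqrt\kappa\,T$, but then the other must be of order $\kappa T$.

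The lower bound rests on three constructions:

- a nonlinear coupling that transmits a signal without revealing new coordinates, used with different resolutions at the two levels;
- a method for joining strongly convex hard instances into a nonconvex one;
- a transformation that extends zero-chain lower bounds for these classes to randomized algorithms, with arbitrarily small loss in the constants.

### 1.1 Related Works

**Minimax optimization.** Zhang, Hong and Zhang [2] proved the lower bound $\Omega(\Lambda T)$. Wang and Li [3] gave an upper bound with the additional term $\sqrt{\kappa\kappa_{xy}}$, and [4] shows that this bound is tight up to logarithmic factors. We claim no credit for this total count. Our comparison with [4] concerns its single-oracle result. Problems with an explicitly given separable or multiblock structure are treated in [8, 9, 10]. The nonconvex lower bounds in [6, 7] use a single smoothness constant.

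**General-sum bilevel optimization.** Condition-number lower bounds for $g\neq-f$ are developed in [1, 11, 12]. They do not apply to the zero-sum subclass.

**Techniques.** Our algorithm combines the proximal best responses of [3], the hybrid proximal extragradient step [13] and recursive regularization [14, 15, 16]. Its outer loop is modeled on [17, 18]. Our quadratic instances are those of [19, 2], and our nonconvex links follow [20]. Placing a hard convex block between consecutive links is due to [6, 7]. Hiding coordinates in random directions is standard [20, 21], as are saddle envelopes [22] and logarithmic cutoff functions.

### 1.2 Organization

Section 2 defines the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses their consequences. Complete proofs are in Appendices A and B.

## 2 Problem Class and Complexity Measures

Write $z=(x,y)$. The dimensions are finite but unrestricted. The letters $c,C$ denote positive universal constants.

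**Assumption 1.** The gradient $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The gradient $\nabla_yf$ is $L_{xy}$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. Each $f(x,\cdot)$ is $\mu_y$-strongly concave.

We call $(L_x,L_{xy},L_y)$ the *block constants* of $f$.

**Definition 1 (Problem classes).** Let Assumption 1 hold, and let $0<\mu_x\le L_x$.

- **Strongly convex class $\mathcal F_{sc}$.** Each $f(\cdot,y)$ is $\mu_x$-strongly convex. Let $z^*$ be the saddle point and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. An $\epsilon$-solution satisfies $\|\hat z-z^*\|_\mu\le\epsilon\|z^*\|_\mu$. We set $T=\log(1/\epsilon)$.
- **Nonconvex class $\mathcal F_{nc}$.** Each $f(\cdot,y)+\frac{\mu_x}2\|\cdot\|^2$ is convex, and $\Phi(0)-\inf\Phi+\frac{\mu_y}2\|y^*(0)\|^2\le\Delta$. An $\epsilon$-solution satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$. We set $T=\mu_x\Delta/\epsilon^2$.

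In $\mathcal F_{nc}$, the choice $\mu_x=L_x$ imposes no convexity condition. Define

$$\kappa_x=\frac{L_x}{\mu_x},\qquad\kappa_y=\frac{L_y}{\mu_y},\qquad\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad\kappa=\sqrt{\kappa_x\kappa_y}.$$

We assume $\kappa_{xy}\ge1$ throughout. Rescaling $x$ and $y$ preserves these numbers and $T$, so the algorithm and the proofs take $\mu_x=\mu_y=1$.

**Definition 2 (Complexity measure).** An *outer query* at $z$ returns $f(z)$ and $\nabla_xf(z)$. An *inner query* returns $f(z)$ and $\nabla_yf(z)$. The budget $(N_x,N_y)$ is *achievable* if some randomized algorithm makes at most $N_x$ outer and $N_y$ inner queries and, on every instance in the class, returns an $\epsilon$-solution with probability at least $1/2$.

Query points and types may be chosen adaptively, and there is no linear span assumption. Our results are stated through the region

$$\mathcal R=\big\{(P,Q):\ P\ge\sqrt{\kappa_x}+\kappa_{xy},\ \ Q\ge\sqrt{\kappa_y}+\kappa_{xy},\ \ PQ\ge\kappa\,\kappa_{xy}\big\}. \tag{2}$$

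## 3 Accelerated Algorithm and Upper Bounds

Algorithm 1 halves the distance to the saddle point of a function in $\mathcal F_{sc}$. Its parameter $t$ moves work from one level to the other. For $\mathcal F_{sc}$ we restart it. For $\mathcal F_{nc}$ we run it inside a proximal point method.

**Algorithm 1 (one epoch).** *Input:* $z_0$ and $t\in[\kappa_{xy}^{-1/2},\kappa_{xy}^{1/2}]$.

1. If $t>1$, replace $(f,x,y,t)$ by $(-f,y,x,1/t)$.
2. Replace $f(x,y)$ by $f(t^2x,y)$ and $x_0$ by $x_0/t^2$. Set $v_0=x_0$, $p_0=y_0$, $a_k=k/2$ and $A_k=k(k+1)/4$.
3. For $k=1,\dots,\bar k:=\lceil6/t^2\rceil$:
   - Set $c_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$ and $f_k=f+\frac12\|x-c_k\|^2$.
   - Use Lemma 2(b) to find $z_k$ with $\|\nabla f_k(z_k)\|\le\frac14\|z_k-(c_k,p_{k-1})\|$.
   - Set $v_k=v_{k-1}-a_k\nabla_xf(z_k)$ and $p_k=y_k+\nabla_yf(z_k)$.
4. Return $x_{\bar k}$ and $\bar y=\sum_ka_ky_k/A_{\bar k}$ in the original variables.

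**Theorem 1.** *Let $T\ge1$. For $\mathcal F_{nc}$, suppose also that $T\ge\log(\kappa_x+\kappa_{xy}^2)$. For either class and every $(P,Q)\in\mathcal R$, the budget $(CPT,CQT)$ is achievable by a deterministic algorithm.*

The bound contains no logarithmic factor in the condition numbers.

## 4 Lower Bounds

**Theorem 2.** *There is a universal constant $C$ such that the following holds for either class. If $\kappa_x,\kappa_y,\kappa_{xy},T\ge C$ and $(N_x,N_y)$ is achievable, then $(CN_x/T,\,CN_y/T)\in\mathcal R$. In particular,*

$$N_xN_y\ge C^{-2}\,\kappa_{xy}\sqrt{\kappa_x\kappa_y}\;T^2 .$$

*This remains true for $C^\infty$ instances when each query also specifies a vector $v$ and receives the corresponding block of $\nabla^2f(z)v$.*

The last statement covers methods based on implicit or iterative differentiation. A Jacobian-vector product counts as an outer query, and a Hessian-vector product in $y$ counts as an inner query.

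For $\mathcal F_{nc}$, the conditions on $\kappa_x$ and $\kappa_{xy}$ are no restriction, because dividing $\mu_x$ by a constant gives a subclass. In particular, the case $\mu_x=L_x$ is covered.

### Proof Sketch of Theorem 2

**Step 1 (construct a one-way coupling).** Arrange the variables in cells. A skew bilinear term carries a signal across about $\kappa_{xy}$ cells, but its gradient reveals the next cell. We add a nonlinear term that prevents this and vanishes along the solution.

**Step 2 (construct the strongly convex instances).** The nonlinear term destroys convexity. We restore it with nearest-neighbor quadratic terms running through $n_x$ outer and $n_y$ inner coordinates per cell. The block constants permit $n_xn_y\asymp\kappa/\kappa_{xy}$. An outer query then advances $1/n_x$ of a cell, and an inner query advances $1/n_y$ of a cell.

**Step 3 (construct the nonconvex instances).** We join order $T$ copies. Each copy is switched on only when the far end of the previous one has moved.

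**Step 4 (hide the coordinates).** Slowly varying cutoffs make the chain insensitive to small coordinates, which we then hide in random directions.

**Step 5 (characterize the complexity).** We obtain $N_x/n_x+N_y/n_y\gtrsim\kappa_{xy}T$. Choosing $n_x/n_y\asymp N_x/N_y$ gives the product bound.

## 5 Optimality and Discussion

In this section, the hypotheses of both theorems are assumed.

**Corollary 1.** *If outer and inner queries cost $c_x$ and $c_y$, the optimal worst-case cost is*

$$\Theta\Big(\big[c_x(\sqrt{\kappa_x}+\kappa_{xy})+c_y(\sqrt{\kappa_y}+\kappa_{xy})+\sqrt{c_xc_y\,\kappa\,\kappa_{xy}}\big]\,T\Big).$$

*Proof.* An algorithm of cost $V$ achieves the budget $(V/c_x,V/c_y)$, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $P=\sqrt{\kappa_x}+\kappa_{xy}+\sqrt{\kappa\kappa_{xy}c_y/c_x}$ and the symmetric choice of $Q$. ∎

Setting $c_x=c_y=1$ gives the following result.

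**Corollary 2.** *The optimal total number of queries for $\mathcal F_{nc}$ is*

$$\Theta\Bigg(\frac{\Delta}{\epsilon^2}\Bigg[\sqrt{\mu_xL_x}+\mu_x\sqrt{\frac{L_y}{\mu_y}}+\sqrt{\frac{\mu_x}{\mu_y}\,L_{xy}\big(L_{xy}+\sqrt{L_xL_y}\big)}\Bigg]\Bigg).$$

**Necessity of the inner loop.** In $\mathcal F_{sc}$, the condition number of $\Phi$ is at most $\kappa_\Phi=\kappa_x+\kappa_{xy}^2$. Suppose a method uses the optimal $O(\sqrt{\kappa_\Phi}\,T)$ outer queries. Theorem 2 then forces $\Omega(\min\{\sqrt{\kappa_x},\kappa_{xy}\}\sqrt{\kappa_y}\,T)$ inner queries. When $\kappa_x\asymp\kappa_{xy}^2$, this is one accelerated inner solve per outer step. Neither warm starts nor single-loop designs can avoid it.

**Comparison to bilinear coupling.** For strongly convex problems with bilinear coupling, the product constraint is absent [8]. The conflict between the two levels is therefore caused by nonlinear coupling.

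## 6 Summary of Contributions and Future Work

We have characterized the outer and inner budgets for zero-sum bilevel optimization, with both strongly convex and nonconvex outer levels. Three limitations suggest further work:

- Our upper bounds use $g=-f$, so we do not determine the region for general-sum problems.
- The randomized lower bound uses an exponentially large dimension.
- We do not treat the very weakly coupled regime $\kappa_{xy}<1$.

## Appendix A: Proof of Theorem 1

For a differentiable function $f$, write $F_f=(\nabla_xf,-\nabla_yf)$. This operator is monotone exactly when $f$ is convex–concave. It is $\sigma$-strongly monotone when both moduli are at least $\sigma$.

### A.1 Supporting Lemmas

**Lemma 1.** *Let $F$ be continuous and $\sigma$-strongly monotone, and let $\theta=1/25$. Given $z_0,\dots,z_{m+1}$, set $F_0=F$ and $F_{i+1}=F_i+2^i\sigma(\cdot-z_{i+1})$. Let $z_i^*$ be the zero of $F_i$, and let $r_i=\|z_i-z_i^*\|$. Suppose that*

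$$\|z_{i+1}-z_i^*\|\le\theta r_i\quad(i<m),\qquad\|F_m(z_{m+1})\|\le\theta2^m\sigma r_m .$$

*Then $\|F(z_{m+1})\|\le\frac\sigma4\|z_{m+1}-z_0\|$.*

*Proof.* The operator $F_i$ is $2^i\sigma$-strongly monotone, so the first condition also holds for $i=m$. The point $z_{i+1}^*$ is a resolvent of $F_i$ evaluated at $z_{i+1}$. The identity minus a resolvent is nonexpansive and vanishes at $z_i^*$. Hence $r_{i+1}\le\|z_{i+1}-z_i^*\|\le\theta r_i$.

It follows that $\|z_{j+1}-z_j\|\le(1+\theta)\theta^jr_0$ and $\|z_{m+1}-z_{i+1}\|\le2\theta^{i+1}r_0$. Therefore

$$\|F(z_{m+1})\|\le\theta(2\theta)^m\sigma r_0+\sum_{i<m}2^i\sigma\cdot2\theta^{i+1}r_0\le\frac{\sigma r_0}5.$$

Combine this with $\sigma r_0\le\sigma\|z_{m+1}-z_0\|+\|F(z_{m+1})\|$. ∎

**Lemma 2.**

*(a) Let $\varphi$ be $\sigma$-strongly convex and $\ell$-smooth. From any $x_0$, one can find $\hat x$ with $\|\nabla\varphi(\hat x)\|\le\frac\sigma4\|\hat x-x_0\|$ using $O(\sqrt{\ell/\sigma})$ gradients.*

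*(b) Let $f$ be $1$-strongly convex–concave with block constants $(\ell_x,B,\ell_y)$, where $B\ge1$. From any $z_0$, one can find $\hat z$ with $\|\nabla f(\hat z)\|\le\frac14\|\hat z-z_0\|$ using $O(B+\sqrt{B\ell_x})$ outer and $O(B+\sqrt{B\ell_y})$ inner queries.*

*Proof.* (a) Apply Lemma 1 with $F=\nabla\varphi$ and $m=\lceil\log_2(\ell/\sigma)\rceil$. On an $L$-smooth convex function, $k$ steps of Nesterov's method give suboptimality at most $4L\|x_0-x^*\|^2/k^2$ [19]. By strong convexity, stage $i$ therefore contracts the distance by $\theta/2$ in $O(\sqrt{1+\ell/(2^i\sigma)})$ steps. This also gives the last condition of Lemma 1, because $F_m$ is $2^{m+1}\sigma$-Lipschitz. The costs sum to $O(\sqrt{\ell/\sigma})$.

(b) Apply Lemma 1 with $F=F_f$, $\sigma=1$ and $m=\lceil\log_2B\rceil$. Put $s=2^{m+2}\in[4B,8B]$. Each $F_i$ is the operator of a regularized function $f^{(i)}$ with coupling constant $B$.

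One *round* from $z=(x,y)$ applies (a), with modulus $s$ and starting points $x$ and $y$, to

$$f^{(i)}(\cdot,y)+\tfrac s2\|\cdot-x\|^2\qquad\text{and}\qquad-f^{(i)}(x,\cdot)+\tfrac s2\|\cdot-y\|^2 .$$

It costs $O(\sqrt{1+\ell_x/B})$ outer and $O(\sqrt{1+\ell_y/B})$ inner queries. The resulting point $\hat z$ satisfies

$$\|F_i(\hat z)+s(\hat z-z)\|\le(s/4+B)\|\hat z-z\|\le\tfrac s2\|\hat z-z\|.$$

The next iterate is $z_+=z-F_i(\hat z)/s$. Then $\|z_+-\hat z\|\le\frac12\|z-\hat z\|$, and

$$\begin{aligned}\|z_+-z_i^*\|^2&=\|z-z_i^*\|^2+\|z_+-\hat z\|^2-\|z-\hat z\|^2-\tfrac2s\langle F_i(\hat z),\hat z-z_i^*\rangle\\&\le\|z-z_i^*\|^2-\tfrac34\|z-\hat z\|^2-\tfrac{2^{i+1}}s\|\hat z-z_i^*\|^2\\&\le(1-2^i/s)\|z-z_i^*\|^2 .\end{aligned}$$

Thus stage $i<m$ needs $O(s/2^i)$ rounds. The middle line also gives $\|F_i(\hat z)\|\le\frac{3s}2\|\hat z-z\|\le2s\|z-z_i^*\|$. Hence stage $m$ can return the point $\hat z$ after $O(1)$ rounds. The total is $O(B)$ rounds. ∎

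### A.2 The Strongly Convex Class

Consider one epoch after its change of variables. The moduli are now $\mu=t^4\le1$ and $1$. Put $\Phi^*=\min\Phi$, $g_k=\nabla_xf(z_k)$ and $U_k=f(z_k)+\frac12\|\nabla_yf(z_k)\|^2$.

Strong concavity gives $f(x_k,y)\le U_k-\frac12\|y-p_k\|^2$ for all $y$. In particular, $\Phi(x_k)\le U_k$. Using convexity in $x$ as well, we have

$$\begin{aligned}U_{k-1}-\tfrac12\|y_k-p_{k-1}\|^2&\ge f(x_{k-1},y_k)\ge f(z_k)+\langle g_k,x_{k-1}-x_k\rangle\qquad(k\ge2),\\\Phi^*-\tfrac12\|y_k-y^*\|^2&\ge f(x^*,y_k)\ge f(z_k)+\langle g_k,x^*-x_k\rangle .\end{aligned}$$

Let $E_k=A_k(U_k-\Phi^*)+\frac12\|v_k-x^*\|^2$, where $A_0=0$. Add the two inequalities with weights $A_{k-1}$ and $a_k$. Since $a_k^2\le A_k$, this yields

$$E_k\le E_{k-1}-\tfrac{a_k}2\|y_k-y^*\|^2-\tfrac{A_{k-1}}2\|y_k-p_{k-1}\|^2+\tfrac{A_k}2\big(\|\nabla f_k(z_k)\|^2-\|x_k-c_k\|^2\big).$$

By the choice of $z_k$, the last term is at most $\frac{A_k}8\|y_k-p_{k-1}\|^2$. For $k\ge2$ it is absorbed by the preceding term, since $A_k\le3A_{k-1}$. For $k=1$ it is at most $\frac{a_1}4(\|y_1-y^*\|^2+\|y_0-y^*\|^2)$.

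Summing over $k$, and using strong convexity of $\Phi$ and Jensen's inequality, we get

$$\frac{A_{\bar k}}4\big(\mu\|x_{\bar k}-x^*\|^2+\|\bar y-y^*\|^2\big)\le\frac12\|z_0-z^*\|^2\le\frac1{2\mu}\big(\mu\|x_0-x^*\|^2+\|y_0-y^*\|^2\big).$$

Since $A_{\bar k}\ge9/\mu$, the epoch halves the distance in the original variables.

The epoch calls Lemma 2(b) $O(t^{-2})$ times, with constants $(t^4\kappa_x+1,\ t^2\kappa_{xy},\ \kappa_y)$. Its outer and inner costs are

$$O\big(\kappa_{xy}+t\sqrt{\kappa_x\kappa_{xy}}\big)\qquad\text{and}\qquad O\big(\kappa_{xy}+t^{-1}\sqrt{\kappa_y\kappa_{xy}}\big).$$

By symmetry, these formulas also hold for $t>1$. If $(P,Q)\in\mathcal R$, the interval $[\sqrt{\kappa_y\kappa_{xy}}/Q,\ P/\sqrt{\kappa_x\kappa_{xy}}]$ is nonempty and meets $[\kappa_{xy}^{-1/2},\kappa_{xy}^{1/2}]$. Any $t$ in the intersection gives costs $O(P)$ and $O(Q)$. Running $O(T)$ epochs from the origin proves the claim for $\mathcal F_{sc}$.

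### A.3 The Nonconvex Class

For any center $u$, the function $f+\|x-u\|^2$ is $1$-strongly convex–concave, with block constants at most $(3\kappa_x,\kappa_{xy},\kappa_y)$. Let $z(u)=(x(u),y(u))$ be its saddle point and $M(u)$ its value. Strong monotonicity shows that $z(\cdot)$ is $2$-Lipschitz.

Start from $z_0=0$. Set $d_k=\|z_k-z(x_k)\|$ and $r_k=\|x_k-x(x_k)\|$. Three epochs with center $x_k$ produce $z_{k+1}$ with $\|z_{k+1}-z(x_k)\|\le d_k/8$. Then

$$M(x_{k+1})\le\Phi(x(x_k))+\|x(x_k)-x_{k+1}\|^2\le M(x_k)-r_k^2+d_k^2/64,$$

$$d_{k+1}\le d_k/8+2\|x_{k+1}-x_k\|\le\tfrac38d_k+2r_k .$$

Together these give $d_{k+1}^2\le\frac12d_k^2+8(M(x_k)-M(x_{k+1}))$.

To bound $d_0$, note that $\|x(0)\|^2\le\Phi(0)-\inf\Phi$ and

$$\inf\Phi\le M(0)\le f(0,y(0))\le\Phi(0)-\tfrac12\|y(0)-y^*(0)\|^2 .$$

Hence $d_0^2\le5\Delta$, and $\sum_kd_k^2\le26\Delta$.

Run $O(T)$ iterations and select the $k$ that minimizes $\|z_{k+1}-z_k\|$. This quantity lies in $[\frac78d_k,\frac98d_k]$, so the selected index has $d_k\le\epsilon/3$.

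Finally, $\|\nabla\Phi(x(x_k))\|=2r_k\le2d_k$. The gradient $\nabla\Phi$ is $(\kappa_x+\kappa_{xy}^2)$-Lipschitz, since $y^*(\cdot)$ is $\kappa_{xy}$-Lipschitz. A further $O(\log(\kappa_x+\kappa_{xy}^2))$ epochs with center $x_k$ therefore give $\|\nabla\Phi(\hat x)\|\le3d_k\le\epsilon$. ∎

## Appendix B: Proof of Theorem 2

Let $W(z)=\frac12\|x\|^2-\frac12\|y\|^2$, in any dimension. Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. *Homogeneous* means positively homogeneous of degree two.

We assign each coordinate $j$ a *position* $\tau_j\ge0$. The subvector of coordinates at positions greater than $\tau$ is written $z_{>\tau}$.

**Definition 3 (Strides).** Given $\delta_x,\delta_y\ge0$, let $\delta_j=\delta_x$ for outer coordinates and $\delta_j=\delta_y$ for inner ones. A function $f$ has *strides* $(\delta_x,\delta_y)$ if, for every $\tau\ge0$,

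$$z_{>\tau}=0\quad\Longrightarrow\quad\partial_jf(z)=0\ \text{ whenever }\tau_j>\tau+\delta_j .$$

### Step 1: Construct a one-way coupling

Fix $q\in(0,1)$ and a length $D\ge2$. Put $\eta=1-q^2$ and $K=80$. For a sequence $z_0,\dots,z_D$, let $(\mathsf Dz)_i=qz_{i-1}-z_i$ for $2\le i\le D$. Note that $\|\mathsf D\|\le2$.

**Lemma 3.** *There is a homogeneous function $H(z_0,\dots,z_D)$ of $z_i=(x_i,y_i)\in\mathbb R^2$, with $C$-Lipschitz gradient, such that:*

*(a) $H+9\|\mathsf Dx\|^2-9\|\mathsf Dy\|^2$ is convex–concave.*

*(b) If $k\ge1$ and $z_i=0$ for all $i>k$, then $\nabla_{z_i}H(z)=0$ for all $i>k$.*

*(c) Let $a,b>0$, $\bar z_0=(a,b)$, and $\bar z_i=q^i(a-\eta b/K,\ b-\eta a/K)$ for $i\ge1$. Then $F_H(\bar z)$ is within $C(a+b)q^D$ of the vector with entry $q^2(b,a)$ at $i=0$ and entries $-\eta q^i(b,a)$ at $i\ge1$.*

*Proof.* On $\mathbb R^2$, let $G(d)=2(d_2-d_1)\|d\|$. Its Hessian has norm at most $6\sqrt2<9$ away from the origin, so $\nabla G$ is $9$-Lipschitz. Moreover $\nabla G(0)=0$, and for $d\ne0$,

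$$-\partial_1G(d)=\frac{2(2d_1^2+d_2^2-d_1d_2)}{\|d\|}\ge\|d\|,\qquad\partial_2G(d)=\frac{2(d_1^2+2d_2^2-d_1d_2)}{\|d\|}\ge\|d\|. \tag{3}$$

For $w_i=(u_i,v_i)$, define

$$\psi(w)=q\sum_{i=1}^D(u_{i-1}v_i-u_iv_{i-1})+\sum_{i=2}^DG(qw_{i-1}-w_i).$$

Its gradient is $38$-Lipschitz. Fix $w_0=z_0$ and set

$$H(z)=\min_{u_1,\dots,u_D\ge0}\ \max_{v_1,\dots,v_D\ge0}\Big\{\psi(w)+\frac K2\sum_{i=1}^D\big[(u_i-x_i)^2-(v_i-y_i)^2\big]\Big\}.$$

The function $H$ is homogeneous. Since $K>38$, the problem defining it is strongly convex–concave. Its unique solution $w=w(z)$ is characterized by

$$w_i=\big(z_i-F_\psi(w)_i/K\big)_+\qquad(i\ge1). \tag{4}$$

Because $38/K<1/2$, the map $w(\cdot)$ is $2$-Lipschitz. The envelope theorem gives $F_H(z)_0=F_\psi(w)_0$ and $F_H(z)_i=K(z_i-w_i)$ for $i\ge1$. Thus $\nabla H$ is $C$-Lipschitz.

(a) Take two points, and let a dot denote the difference of a quantity between them. Put $r=\dot z-\dot w$, so that $r_0=0$. By (4), $F_H(z)_i-F_\psi(w)_i$ lies in the normal cone of the quadrant at $w_i$. Normal cones are monotone, and the bilinear part of $F_\psi$ is skew. Hence

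$$\langle\dot F_H,\dot z\rangle\ge K\|r\|^2+\langle\dot F_\psi,\dot w\rangle\ge K\|r\|^2-9\|\mathsf D\dot w\|^2\ge(K-72)\|r\|^2-18\|\mathsf D\dot z\|^2 .$$

So the operator of the function in (a) is monotone.

(b) Solve the problem defining $H$ with the extra constraints $w_i=0$ for $i>k$. The solution satisfies (4) for $i\le k$. For $i>k+1$ we have $F_\psi(w)_i=0$. By (3),

$$F_\psi(w)_{k+1}=\big(-qv_k-\partial_1G(qw_k),\ -qu_k+\partial_2G(qw_k)\big)\ge0 .$$

Thus (4) holds for every $i$, and this solution is $w(z)$. Hence $F_H(z)_i=K(z_i-w_i)=0$ for $i>k$.

(c) Let $\bar w_i=q^i(a,b)$. Since $\mathsf D\bar w=0$, only the bilinear part contributes to $F_\psi(\bar w)$. Therefore $F_\psi(\bar w)$ equals the vector in (c), except that its last entry is $-q^D(b,a)$.

Put $z_0'=\bar w_0$ and $z_i'=\bar w_i+F_\psi(\bar w)_i/K$ for $i\ge1$. Then $w(z')=\bar w$ and $F_H(z')=F_\psi(\bar w)$. The claim follows from $\|z'-\bar z\|\le(a+b)q^D$. ∎

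### Step 2: Construct the strongly convex instances

**Definition 4 (Gadget).** Fix $\bar\tau\ge1$. A *gadget* is a homogeneous function $h(s,z)$, where $s$ is an additional outer coordinate at position $0$, with the following properties.

- **(G1)** The function $h(s,z)-W(z)$ is convex in $(s,x)$ and concave in $y$. The block constants of $h$ are at most $C(\kappa_x,\kappa_{xy},\kappa_y)$.
- **(G2)** The saddle point $z^*$ of $h(1,\cdot)$ satisfies $\|z^*\|\le2$, $h(1,z^*)\le2$, and $\|z^*_{>\tau}\|\ge c_0e^{-\tau}$ for $0\le\tau\le\bar\tau$. Here $c_0>0$ is universal.

**Lemma 4.** *For all $\kappa_x,\kappa_y,\kappa_{xy},\bar\tau\ge1$, there are gadgets with each of the strides*

$$(\kappa_x^{-1/2},0),\qquad(0,\kappa_y^{-1/2}),\qquad(\kappa_{xy}^{-1},0),\qquad(0,\kappa_{xy}^{-1}).$$

*There is also a gadget with strides $(Cn_y/\kappa,\ Cn_x/\kappa)$ for all integers $n_x,n_y$ satisfying*

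$$1\le n_x\le\sqrt{\kappa_x},\qquad1\le n_y\le\sqrt{\kappa_y},\qquad n_xn_y\ge\frac{\kappa}{4\kappa_{xy}}. \tag{5}$$

*Proof.* Each construction has a length $D$. We exhibit a point $\bar z$ with $\|\bar z\|^2\le3$ such that, as $D\to\infty$,

$$\nabla_zh(1,\bar z)\to0,\qquad\partial_sh(1,\bar z)\le3+o(1),\qquad\|\bar z_{>\tau}\|\ge ce^{-\tau}-o(1).$$

Strong monotonicity gives $\|z^*-\bar z\|\to0$, and Euler's identity gives $h(1,z^*)=\frac12\partial_sh(1,z^*)$. Thus (G2) holds for large $D$. If a block of $z$ is empty, we add one coordinate that appears only in $W$.

**Quadratic gadgets.** For real $n\ge1$, let $q=e^{-1/n}$, $\lambda=q/(1-q)^2\le n^2$ and $x_0=s\sqrt{1-q^2}$. Place $x_j$ at position $j/n$ for $1\le j\le D$, and define

$$h_n(s,x)=\tfrac12\|x\|^2+\tfrac\lambda2\sum_{j=1}^D(x_{j-1}-x_j)^2,\qquad\bar x_j=q^j\sqrt{1-q^2}.$$

At $(1,\bar x)$ we have $\partial_sh_n=q(1+q)\le2$. All other derivatives vanish except the last, which tends to zero. Also $\|\bar x\|\le1$ and $\|\bar x_{>\tau}\|\ge e^{-\tau-1}-o(1)$. The four gadgets are as follows.

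- With $n=\sqrt{\kappa_x}$, the function $h_n$ has strides $(1/n,0)$.
- With $n=\sqrt{\kappa_y}$, use $(1+q+q^2)st-\frac12t^2-h_n(t,y)$, where $t$ is an inner coordinate at position $0$. Its strides are $(0,1/n)$. Take $(\bar t,\bar y)=(1,\bar x)$.
- With $n=\kappa_{xy}$, use $W(z)+\sqrt\lambda\sum_jy_j(x_{j-1}-x_j)$. Take the same $\bar x$ and $\bar y_j=\sqrt\lambda(\bar x_{j-1}-\bar x_j)$, which has $\|\bar y\|\le1$. Placing $y_j$ at $(j-1)/n$ gives strides $(1/n,0)$. Placing it at $j/n$ gives $(0,1/n)$.

**The nonlinear gadget.** Put $m_x=n_x^2/\kappa_x\le1$ and $\tilde m_x=m_x/(1+m_x/K)$. Define $m_y,\tilde m_y$ in the same way. Let

$$\eta=\sqrt{\tilde m_x\tilde m_y},\qquad q=\sqrt{1-\eta},\qquad a=(\tilde m_y/\tilde m_x)^{1/4},\qquad b=1/a .$$

Then $\tilde m_xa^2=\tilde m_yb^2=\eta\le80/81$. Hence $q\ge1/9$ and $\ell:=\log(1/q)\le Cn_xn_y/\kappa$.

Let $X$ and $Y$ be step functions on $(0,D]$ with meshes $1/n_x$ and $1/n_y$, and with successive values $X_j$ and $Y_j$. The actual coordinates are $x_j=\sqrt{m_x/n_x}\,X_j$ and $y_j=\sqrt{m_y/n_y}\,Y_j$, together with one inner coordinate $t$. Thus $\sum_jx_j^2=m_x\|X\|_{L^2}^2$, and likewise for $Y$.

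For $\theta\in(0,1]$, define a sequence $z^\theta$ by $z_0^\theta=(as,bt)$ and $z_i^\theta=(X,Y)(i-1+\theta)$ for $1\le i\le D$. Let

$$S_n(X)=9n\sum_{j=1}^{nD-1}(\omega_jX_j-X_{j+1})^2,$$

where $\omega_j=q$ if $n$ divides $j$, and $\omega_j=1$ otherwise. The gadget is

$$h=\int_0^1H(z^\theta)\,d\theta+S_{n_x}(X)-S_{n_y}(Y)+(1+q^2)st+W(z), \tag{6}$$

where $W$ includes the term $-t^2/2$.

*Convexity.* The difference $qX_j-X_{j+n}$ is a sum of the $n$ differences $\omega_lX_l-X_{l+1}$ with $j\le l<j+n$, each with coefficient $q$ or $1$. By Cauchy–Schwarz,

$$9\int_0^1\|\mathsf Dx^\theta\|^2d\theta=\frac9{n_x}\sum_j(qX_j-X_{j+n_x})^2\le S_{n_x}(X).$$

The difference of the two sides is a nonnegative quadratic form, so it is convex. The same holds for $Y$. By Lemma 3(a), $h-W$ is convex–concave.

*Block constants.* We have $a^2\le2/m_x$ and $b^2\le2/m_y$. Also $S_n$ is $72n^2$-smooth in the $L^2$ norm. The block constants are therefore at most $C(n_x^2/m_x,\ (m_xm_y)^{-1/2},\ n_y^2/m_y)$. By (5), this gives (G1).

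*Strides.* Place $t$ at position $0$. Place a mesh interval with right endpoint $r$ at position $\ell(r-1)_+$. If $z_{>\tau}=0$, then $X$ and $Y$ vanish on every mesh interval whose right endpoint exceeds $r:=1+\tau/\ell$.

By Lemma 3(b), the integral in (6) has zero derivative on every mesh interval contained in $(r,D]$. The terms $S_n$ reach only one mesh interval beyond the support. Hence the strides are $(\ell/n_x,\ell/n_y)$, which are at most the claimed values.

*Solution.* Take $s=t=1$, and let $(X,Y)$ equal the point $\bar z_i$ of Lemma 3(c) on $(i-1,i]$. Denote its entries by $(\bar X_i,\bar Y_i)$. Both terms $S_n$ have zero gradient there. Our parameters give

$$m_x\bar X_i=\eta q^ib,\qquad m_y\bar Y_i=\eta q^ia .$$

By Lemma 3(c), the gradient in $X$ and $Y$ tends to zero. Moreover,

$$\partial_th\to-q^2ab+(1+q^2)-1=0,\qquad\partial_sh\to1+2q^2 .$$

Finally, $m_x\bar X_i^2$ and $m_y\bar Y_i^2$ lie between $\frac12\eta q^{2i}$ and $\eta q^{2i}$. The squared norm of the point is therefore at most $3$. Every cell with $i>\lceil1+\tau/\ell\rceil$ lies beyond position $\tau$. These cells have total squared norm at least $\frac12q^6e^{-2\tau}-o(1)$. ∎

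### Step 3: Construct the nonconvex instances

Let $h$ be a gadget, and let $\Psi(s)$ be the saddle value of $h(s,\cdot)$. The function $h(\cdot,\cdot,0)$ is convex with zero value and gradient at the origin, so $\Psi\ge0$. By homogeneity, $\Psi(s)=\gamma s^2$ for $s\ge0$ with $\gamma\in[0,2]$, and $\Psi'(s)\le2\gamma s_+$ for all $s$.

Put $c_1=c_0/e$ and $\phi(s)=\pi+2\arctan s$. Fix a function $\zeta$ with Lipschitz derivative and compact support such that $\zeta(s)=s_+^2$ for $s\le1$. For $M$ copies $(s_i,z^i)$, define

$$\Gamma_0=1,\qquad\Gamma_i=\sigma(s_i)\,\sigma\big(4\|z^i_{>1}\|/c_1\big),$$

$$f_M=\sum_{i=1}^M\big[h(s_i,z^i)+\tfrac12s_i^2\big]+B_M,\qquad B_M=-\sum_{i=1}^M\big[(\gamma+\tfrac12)\zeta(s_i)+\alpha\,\Gamma_{i-1}\phi(s_i)\big].$$

Each summand of $B_M$ involves at most two adjacent copies. Thus $|B_M|\le CM$, and $\nabla B_M$ is bounded and $C$-Lipschitz. Choose the universal constant $\alpha\in(0,1]$ so small that

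- the inner block of $\nabla^2B_M$ has norm at most $1/4$;
- $\alpha(1+2\pi\sup\|\nabla_{z^i}\Gamma_i\|)\le c_1/4$.

Shift the positions of copy $i$ by $i-1$. The notation $z^i_{>1}$ continues to refer to the unshifted positions.

**Lemma 5.** *The function $f_M$ has the same strides as $h$. If $s_M<1$, then $\|\nabla f_M\|\ge c_2:=\alpha/6$.*

*Proof.* Suppose all coordinates beyond position $\tau$ vanish. If $\tau<i-1$, then copy $i$ is zero and $\Gamma_{i-1}=0$, so the gradient in copy $i$ vanishes. If $\tau\ge i-1$, use the strides of $h$ and the fact that $\nabla_{z^i}B_M$ is a multiple of $z^i_{>1}$. This proves the first claim.

For the second claim, suppose $\|\nabla f_M\|<c_2$. By the choice of $\alpha$, we have $\|\nabla_zh(s_i,z^i)\|\le c_1/4$ for all $i$.

If $s_i\ge1/2$, strong monotonicity gives $\|z^i-s_iz^*\|\le c_1/4$. Then (G2) gives $\|z^i_{>1}\|\ge c_1/4$. If $s_i<1/2$, then $\sigma(s_i)=0$. In both cases,

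$$\Gamma_i=\sigma(s_i),\qquad\nabla_{z^i}\Gamma_i=0,\qquad\|\nabla_zh(s_i,z^i)\|<c_2 .$$

Next, (G1) implies that at any point $(s,z)$,

$$\Psi(s+c_2)\ge h+c_2\,\partial_sh-\tfrac12\|\nabla_xh\|^2,\qquad\Psi(s)\le h+\tfrac12\|\nabla_yh\|^2 .$$

Subtracting and using $\Psi'(s)\le2\gamma s_+$ gives $\partial_sh(s_i,z^i)\le2\gamma(s_i)_++5c_2$.

Let $i$ be the first index with $s_i<1$. Then $\Gamma_{i-1}=1$. Since $\phi\ge0$ and $\partial_{s_i}\Gamma_i\ge0$,

$$\partial_{s_i}f_M\le\min\{s_i,0\}-\alpha\phi'(s_i)+5c_2\le-\alpha+5c_2=-c_2 .$$

The second inequality uses $\phi'\ge1$ on $[-1,1]$. This contradicts $\|\nabla f_M\|<c_2$. ∎

### Step 4: Hide the coordinates

**Lemma 6.** *Let $\varphi:\mathbb R^J\to\mathbb R$ have Lipschitz gradient and strides $(\delta_x,\delta_y)$. Suppose that, for some $a_1,\dots,a_5\ge0$, almost everywhere*

$$-a_1I\preceq\nabla^2_{xx}\varphi\preceq a_2I,\qquad-a_3I\preceq\nabla^2_{yy}\varphi\preceq a_4I,\qquad\|\nabla^2_{xy}\varphi\|\le a_5. \tag{7}$$

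*Fix $R\ge1$, $\iota>0$, and a randomized algorithm with budget $(N_x,N_y)$. Put $\tau^*=N_x\delta_x+N_y\delta_y$. Then there exist:*

- *a linear isometry $E:\mathbb R^J\to\mathbb R^{Jd}$ that respects the outer and inner blocks;*
- *a function $\omega:\mathbb R^{Jd}\to[0,1]$ equal to $1$ on the ball $\|Z\|\le R$;*
- *a $C^\infty$ function $\hat\varphi$ on $\mathbb R^{Jd}$.*

*With $\xi=E^\top Z$, they have the following properties.*

*(a) The function $\hat\varphi$ satisfies (7) with constants $a_i+\iota$.*

*(b) $|\hat\varphi(Z)-\omega(Z)\varphi(\xi)|\le\iota$ and $\|\nabla\hat\varphi(Z)-\omega(Z)E\nabla\varphi(\xi)\|\le\iota(1+\|Z\|)$.*

*(c) On the instance $W+\hat\varphi$, the output $\hat Z$ of the algorithm satisfies $\|(E^\top\hat Z)_{>\tau^*}\|\le\iota\|\hat Z\|$ with probability at least $3/4$.*

*Proof.* Let $\nu>0$ be small. In this proof, $O(\cdot)$ may depend on $\varphi$, $J$ and $R$, but not on $\nu$ or $d$.

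**Truncations.** List $0$ and the distinct positions as $0=p_0<\dots<p_m$. Let $\Pi_k$ project onto the coordinates with $\tau_j\le p_k+\delta_j$, and put $\varphi_k=\varphi\circ\Pi_k$. Then $\varphi_m=\varphi$. The bounds (7) are equivalent to convexity and Lipschitz conditions. Since all $a_i\ge0$, each $\varphi_k$ inherits them.

For $k\ge1$, write $z^{[k]}=z_{>p_{k-1}}$ and $\Delta_k=\varphi_k-\varphi_{k-1}$. By the stride property, $\Delta_k$ and $\nabla\Delta_k$ vanish whenever $z^{[k]}=0$. Hence

$$|\Delta_k(z)|=O(\|z^{[k]}\|^2),\qquad\|\nabla\Delta_k(z)\|=O(\|z^{[k]}\|). \tag{8}$$

**Cutoff at small scales.** Let $\chi(u)=\sigma(1+\nu\log(u/\nu))$, with $\chi(0)=0$. This function vanishes for $u\le\underline u:=\nu e^{-1/(2\nu)}$ and equals $1$ for $u\ge\nu$. It satisfies $u|\chi'|+u^2|\chi''|=O(\nu)$. Put $\vartheta=\sqrt{\underline u/J}$ and define

$$u_k(z)=\sum_{j:\ \tau_j\ge p_k}(|z_j|-\vartheta)_+^2,\qquad\chi_k=\chi(u_k),\qquad\tilde\varphi=\varphi_0+\sum_{k=1}^m\chi_k\Delta_k .$$

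We have $\|\nabla\chi_k\|=O(\nu/\sqrt{u_k})$ and $\|\nabla^2\chi_k\|=O(\nu/u_k)$. Both vanish unless $u_k\ge\underline u$, and in that case $\|z^{[k]}\|\le2\sqrt{u_k}$. Set $\chi_0=1$ and $\chi_{m+1}=0$. By (8), almost everywhere,

$$\nabla^2\tilde\varphi=\sum_{k=0}^m(\chi_k-\chi_{k+1})\nabla^2\varphi_k+O(\nu).$$

The sequence $\chi_k$ is nonincreasing in $k$, so the sum is a convex combination. Thus (7) holds up to $O(\nu)$.

Also $\varphi-\tilde\varphi=\sum_k(1-\chi_k)\Delta_k$, and the $k$th term vanishes unless $\|z^{[k]}\|\le2\sqrt\nu$. By (8), the values and gradients of $\varphi$ and $\tilde\varphi$ differ uniformly by $O(\sqrt\nu)$.

Now suppose $|z_j|\le\vartheta$ at all positions beyond $\tau$. Let $k$ be the largest index with $p_k\le\tau$. Then $\chi_l$ vanishes near $z$ for $l>k$. If $\tau_j>\tau+\delta_j$, then $\partial_j\varphi_l(z)=\partial_j\chi_l(z)=0$ for $l\le k$. Hence $\partial_j\tilde\varphi(z)=0$.

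Replace $\tilde\varphi$ by its convolution with an even mollifier of radius $\vartheta/4$. The preceding estimates persist, and we obtain the following property.

> **(∗)** If $|z_j|\le\vartheta/2$ at all positions beyond $\tau$, then $\partial_j\tilde\varphi$ vanishes near $z$ whenever $\tau_j>\tau+\delta_j$.

**Cutoff at large scales.** Write $Z=(Z_1,\dots,Z_J)$, where $Z_j\in\mathbb R^d$ has the type of coordinate $j$. Draw independent uniform unit vectors $e_j\in\mathbb R^d$, and let $(Ez)_j=z_je_j$. Define

$$\omega(Z)=1-\sigma\big(\nu\log(\|Z\|/R)\big),\qquad\hat\varphi(Z)=\omega(Z)\,\tilde\varphi(E^\top Z).$$

The function $\omega$ equals $1$ for $\|Z\|\le R$ and vanishes for $\|Z\|\ge R':=Re^{1/\nu}$. It satisfies $\|Z\|\|\nabla\omega\|+\|Z\|^2\|\nabla^2\omega\|=O(\nu)$. The function $\tilde\varphi$ grows at most quadratically and its gradient at most linearly. The product rule therefore gives (a) and (b) for small $\nu$.

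**Information.** Let $N=N_x+N_y$. Let $\tau(t)$ be the sum of the strides of the first $t$ queries, so that $\tau(t)\le\tau^*$.

Consider a query $(Z,V)$, where $V$ is the direction of the Hessian-vector product. Block $j$ of each returned vector is a multiple of $e_j$ plus a remainder. The coefficient, the remainder and the function value are all determined by $Z$, $V$, $E^\top Z$ and $E^\top V$.

Define a modified run in which answer $t$ omits the multiples of $e_j$ with $\tau_j>\tau(t)$. Treat the output as one last query point. Put $\beta=\min\{\iota,\vartheta/(2R')\}$. Let $\mathcal E$ be the event that, in the modified run,

$$|\langle e_j,Z_j^t\rangle|\le\beta\|Z_j^t\|\qquad\text{for all }t,j\text{ with }\tau_j>\tau(t-1).$$

On $\mathcal E$, every omitted term is zero. This follows from (∗) if $\|Z^t\|\le R'$, and from the vanishing of $\omega$ otherwise. Thus the true and modified runs agree, and the inequality in (c) holds.

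To bound the probability of $\mathcal E$, fix $j$. Condition on the random seed and on the other vectors $e_l$. Until $\tau(t)$ reaches $\tau_j$, the modified run depends on $e_j$ only through inner products with adaptively chosen vectors. There are at most $2N+1$ such vectors, including the next query point.

Orthonormalize these vectors in order. By rotation invariance and induction, the resulting inner products with $e_j$ have the law of the first coordinates of a uniform unit vector. The projection of $e_j$ onto their span thus has expected squared norm at most $(2N+1)/d$.

Markov's inequality and a union bound give $\Pr(\mathcal E^c)\le J(2N+1)/(d\beta^2)$. This is at most $1/4$ for large $d$. Averaging then yields a fixed $E$ that satisfies (c). ∎

### Step 5: Characterize the complexity

The instances below have block constants at most $C(\kappa_x,\kappa_{xy},\kappa_y)$. We therefore first divide the three condition numbers by a large universal constant. This puts the instances in the required class and changes $\mathcal R$ only by a constant factor.

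Let $(N_x,N_y)$ be achievable. We claim that for each pair of strides in Lemma 4,

$$\tau^*=N_x\delta_x+N_y\delta_y\ge cT. \tag{9}$$

Since $\frac12+\frac34>1$, the event in Lemma 6(c) and the success of the algorithm occur together with positive probability. The fixed rescalings used below can be absorbed into the algorithm.

**Strongly convex class.** Take a gadget with $\bar\tau\ge\tau^*$. Apply Lemma 6 to $\varphi=h(1,\cdot)-W$ with $R=2$ and small $\iota$. Then $f=W+\hat\varphi$ is $\frac12$-strongly convex–concave, and $2f\in\mathcal F_{sc}$.

By (b), $\|\nabla f(Ez^*)\|\le3\iota$. The saddle point $Z^*$ of $f$ thus satisfies $\|Z^*-Ez^*\|\le6\iota$ and $\|Z^*\|\le3$. A successful output has norm at most $6$. By (c) and (G2),

$$3\epsilon\ge\|\hat Z-Z^*\|\ge c_0e^{-\tau^*}-12\iota .$$

Since $\iota$ is arbitrary, $\tau^*\ge T-\log(3/c_0)\ge T/2$.

**Nonconvex class.** Let $M=\lfloor c_3T\rfloor$ for a small universal constant $c_3$, and suppose that $\tau^*<M-1$. Write $f_M-W=\varphi^\circ+B_M$, where $W$ now includes the coordinates $s_i$. The function $\varphi^\circ$ is homogeneous and convex–concave.

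Apply Lemma 6 to $\varphi=f_M-W$ with $R=4+2\sup\|\nabla B_M\|$ and small $\iota$. The function $f=W+\hat\varphi$ is $C_1$-weakly convex in $X$ for a universal $C_1\ge1$, and $\frac12$-strongly concave in $Y$.

We first bound the initial gap. We have $\varphi^\circ(x,0)\ge0\ge\varphi^\circ(0,y)$, so (b) gives

$$f(X,0)\ge-CM,\qquad f(0,Y)\le CM-\tfrac12\|Y\|^2 .$$

Hence $\Phi(0)-\inf\Phi+\frac12\|Y^*(0)\|^2\le4CM$.

Next, let $\hat X$ be the output and let $Z=(\hat X,Y^*(\hat X))$. Then $\|\nabla\Phi(\hat X)\|=\|\nabla f(Z)\|$. There are two cases.

- If $\|Z\|\ge R$, use $\langle F_{\varphi^\circ}(\xi),\xi\rangle\ge0$ and (b) to get
$$\|\nabla f(Z)\|\ge\frac{\langle F_f(Z),Z\rangle}{\|Z\|}\ge\|Z\|-\sup\|\nabla B_M\|-\iota(1+\|Z\|)\ge1 .$$
- If $\|Z\|<R$, note that $s_M$ has position $M-1>\tau^*$. By (c), the $s_M$-coordinate of $\xi$ is at most $\iota R<1$. Lemma 5 and (b) give
$$\|\nabla f(Z)\|\ge\|E^\top\nabla f(Z)\|\ge c_2-\iota(1+R)\ge c_2/2 .$$

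Finally, consider the instance $\lambda^2f\big(X/(\lambda\sqrt{C_1}),\ \sqrt2\,Y/\lambda\big)$ with $\lambda=4\sqrt{C_1}\,\epsilon/c_2$. Both of its moduli are $1$. Its initial gap is at most $4CM\lambda^2\le\Delta$ when $c_3$ is small, so it lies in $\mathcal F_{nc}$. With probability at least $3/4$, the output has hypergradient norm at least $2\epsilon$. This contradicts achievability. Hence $\tau^*\ge M-1$, which proves (9).

**The region.** Let $(P,Q)=C_2(N_x,N_y)/T$ for a large universal constant $C_2$. By (9), the four quadratic gadgets give

$$P\ge\sqrt{\kappa_x}+\kappa_{xy},\qquad Q\ge\sqrt{\kappa_y}+\kappa_{xy}.$$

The nonlinear gadget gives $Pn_y+Qn_x\ge2\kappa$ for all integers satisfying (5).

Suppose that $PQ<\kappa\kappa_{xy}$, and put

$$\nu_x=\sqrt{\frac{\kappa P}{\kappa_{xy}Q}},\qquad\nu_y=\sqrt{\frac{\kappa Q}{\kappa_{xy}P}} .$$

Then $1\le P/\kappa_{xy}<\nu_x<\kappa/Q\le\sqrt{\kappa_x}$, and symmetrically $1<\nu_y<\sqrt{\kappa_y}$. Since $\nu_x\nu_y=\kappa/\kappa_{xy}$, the integers $n_x=\lfloor\nu_x\rfloor$ and $n_y=\lfloor\nu_y\rfloor$ satisfy (5). But then

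$$2\kappa\le Pn_y+Qn_x\le2\sqrt{\kappa PQ/\kappa_{xy}}<2\kappa,$$

a contradiction. Therefore $(P,Q)\in\mathcal R$. ∎

## References

[1] K. Ji. *Bilevel Optimization for Machine Learning: Algorithm Design and Convergence Analysis.* Ph.D. thesis, The Ohio State University, 2021. arXiv:2108.00330.

[2] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

[3] Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

[4] Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[5] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[6] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[7] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

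[8] D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.

[9] Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

[10] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

[11] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[12] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.

[13] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.

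[14] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[15] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

[16] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

[17] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[18] D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[20] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

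[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] H. Attouch, R. J.-B. Wets. A convergence theory for saddle functions. *Transactions of the AMS*, 1983.
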